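# Linear Self-Attention without Norm Bounds: The Projected Dimension is $(\log n)^{3+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Linformer replaces the $n$ keys and values of an attention head by $k$ linear combinations of them. Its main theorem states that $k=O(\min\{d\log d,\log n\}/\epsilon^2)$ suffices for arbitrary inputs. We show that this statement is false already for $d=3$, and we prove a sharp replacement. For values of equal norm and fixed $\epsilon$, data-independent projections with $k=(\log n)^{3+o(1)}$ attain Linformer's error bound on all $n$ rows at once, with no assumption on queries or keys. The exponent 3 is optimal among projections chosen independently of the query. For arbitrary values, the same bound holds after each output row is multiplied by an explicit positive scalar. In comparison, the sizes of recent attention coresets grow exponentially with the query–key norm product, and without a norm bound any selection of keys needs $\Omega(\sqrt n)$ of them.

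## 1 Introduction

Self-attention (Vaswani et al., 2017) compares all pairs of tokens, so its cost is quadratic in the sequence length $n$. The Linformer of Wang et al. (2020) reduces this cost by multiplying the keys and values by two $k\times n$ matrices. Theorem 2 of that paper promises a small $k$ for *all* inputs.

Recent guarantees for compressed attention instead pay a factor exponential in $\rho$, the largest product of a query norm and a key norm divided by $\sqrt d$. This factor can exceed $n$: Cohen (2026) measures $\rho>24$ on every head of two current language models. We therefore ask: *can one softmax over linearly projected keys approximate attention with no norm bound, and how large must $k$ be?*

We first show that the original theorem needs correction. When one value dominates the others, $k$ must be about $n/2$ or more (Theorem 1).

We then construct projections that fail on a given row with probability at most $\delta=e^{-L}$ and have

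$$k\le L^3\,\big(\log (L/\epsilon)\big)^{O(1/\epsilon)}.$$

This bound does not involve $n$, $d$ or $\rho$ (Theorem 2). For values of equal norm, the architecture and the error bound are exactly those of Linformer.

Finally, we prove that the power $L^3$ and an exponential dependence on $1/\epsilon$ are both necessary (Theorem 3). Table 1 compares the bounds.

**Table 1.** Size needed to attain the error bound (1) below on $\Theta(n)$ rows, for unit-norm values and fixed $\epsilon\le 1/4$. Methods marked † attain the stronger additive error $\epsilon$.

| Method | Size | Norm bound |
|---|---|---|
| Kochetkova et al. (2025) | $\tilde O(\sqrt d\,e^{2\rho})$ | $\rho$ |
| Liberty et al. (2026)† | $O(\sqrt d\,e^{\rho+o(\rho)})$ | $\rho$ |
| Chen et al. (2026a), memory | $\tilde O(e^{\rho+o(\rho)})$ | $\rho$ |
| Cohen (2026)† | $O(e^\rho\sqrt{d\log(2+\rho)})$ | $\rho$ |
| Any weighted selection of keys (Theorem 1) | $\Omega(\sqrt n)$ | none |
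| **Linear projections (Theorem 2)** | $(\log n)^{3+o(1)}$ | none |

## 2 Backgrounds and Related works

### 2.1 Self-Attention and Linear Self-Attention

We consider one head and absorb its weight matrices into $Q,K,V$. A query $q$ gives a row of logits $w=qK^T/\sqrt d\in\mathbb R^n$, attention weights $p=\operatorname{softmax}(w)$, and output $pV$. The rows of $V$ are $v_1,\dots,v_n$. For $E,F\in\mathbb R^{k\times n}$, linear self-attention uses keys $EK$ and values $FV$, so its output is

$$g(w)=\operatorname{softmax}(wE^T)\,FV.$$

The target inequality is

$$\|g(w)-pV\|\le\epsilon\,\|p\|\,\|V\|_F.\tag{1}$$

Wang et al. state that each row satisfies it with probability $1-o(1)$ for some $k=O(\min\{d\log d,\log n\}/\epsilon^2)$. They leave the matrix norm unspecified. We use the Frobenius norm, as do Kochetkova et al. (2025) and Chen et al. (2026a). Our lower bounds use $V$ of rank one, so they also hold for the spectral norm.

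Vector norms are Euclidean unless marked otherwise, and $C,c$ denote positive absolute constants. For even $n$, the *balanced values* are the scalars $+1$ on one half $A$ of the indices and $-1$ on the other half $B$.

### 2.2 Related works

**Attention coresets.** The closest results are those in Table 1. They use discrepancy theory, and their dependence on $\epsilon$ is much better than ours. Liberty et al. (2026) and Chen et al. (2026b) show that an exponential dependence on $\rho$ is unavoidable for coresets with additive error $\epsilon$. Inequality (1) is more tolerant on sharply peaked rows, which is why a bound free of $\rho$ is possible.

**Low-rank methods.** The guarantees for Performer (Choromanski et al., 2021) and WildCat (Schröder and Mackey, 2026) also depend on the input norms. The survey of Serret et al. (2026) notes that the theoretical justification of Linformer is restrictive.

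**Sampling.** Sampling tokens by squared value norm, which we use for general $V$, appears in SubGen (Zandieh et al., 2024). Attention over a uniform sample is self-normalized importance sampling, whose mean squared error is governed by $n\|p\|^2$ (Agapiou et al., 2017). For equal-norm values this gives $k=O(1/(\epsilon^2\delta))$, which is vacuous at $\delta=1/n$. A median of such estimates has much better tails (Dau, 2022; see Deligiannidis et al., 2024), but it is not a linear self-attention head.

**Techniques.** Our upper bound uses Jackson's kernel and samples from a Fourier-type integral, as in Rahimi and Recht (2007). Our lower bound uses random restrictions (Furst et al., 1984) and the polynomial argument of Nisan and Szegedy (1994). Lemma 2 is a discrete relative of the Bernstein inequality of Borwein and Erdélyi (1996). Its use of a Blaschke product is in the tradition of Newman (1976).

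## 3 Uneven Values and Selected Keys Force Large Dimension

Two obstacles determine the form that a theorem without norm bounds can take.

**Theorem 1** (two obstacles).

*(a) Let $n\ge2$ and $\epsilon,\delta<1/2$. There are $Q,K,V\in\mathbb R^{n\times3}$ with the following property. If random matrices $E,F$, which may depend on $Q,K,V$, satisfy (1) on each row with probability at least $1-\delta$, then $k\ge1+(\frac12-\delta)(n-1)$.*

*(b) Take the balanced values and $\epsilon\le1/4$. There are $4n$ logit rows such that any estimator*

$$\frac{\sum_{j\in U}c_je^{w_j}}{\sum_{j\in U}\omega_je^{w_j}},\qquad c_j\in\mathbb R,\quad\omega_j>0,$$

*that satisfies (1) on all of them has $|U|=\Omega(\sqrt n)$.*

*Proof idea.* In (a), the queries lie on a parabola and the true output alternates along it. A head with $k$ keys can alternate at most $2k-2$ times. In (b), one retained key receives a logit near $\frac12\log n$. This barely changes the true output, but it takes over the estimator. Appendix A gives the proof.

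Part (a) disproves Theorem 2 of Wang et al. as stated. Their argument interchanges the exponential with a random projection and does not control the softmax denominators.

## 4 Model

We keep the head $g$ unchanged and design new matrices $E,F$. With $\mathbf e_j$ the $j$-th coordinate vector, the rows of $E$ have the form

$$b+(T-\|b\|_1)\,\mathbf e_j.\tag{2}$$

Here $j$ runs over a random sample of indices, $T$ is large, and $b$ runs over a list of nonnegative vectors supported on the sample. Each $b$ has $O(1/\epsilon)$ nonzero entries. Each row of $F$ has at most one.

The large coefficient makes the softmax choose the largest sampled logit. Every choice of $j$ comes with a complete copy of the estimator. A key with an exceptionally large logit therefore acts as a reference point and does not suppress the others.

**Theorem 2** (linear self-attention without norm bounds). *Let $0<\epsilon\le1/2$ and $L=\log(1/\delta)\ge2$. For every $n$, the following hold with*

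$$k\le L^3\big(\log(L/\epsilon)\big)^{C/\epsilon}.$$

*(a) There is a distribution of $(E,F)$, depending only on $n,\epsilon,\delta$, such that for every $w\in\mathbb R^n$ and every $V$,*

$$\Pr\Big(\|g(w)-pV\|\le\epsilon\|p\|\sqrt n\,\max_j\|v_j\|\Big)\ge1-\delta.$$

*When the values have equal norm, this is inequality (1).*

*(b) Suppose $\delta\le1/n$. For any $V\neq0$, put $a_j=(\|v_j\|^2+\|V\|_F^2/n)^{1/2}$. There is a distribution of $(E,F)$, depending only on $a,\epsilon,\delta$, such that for every $w\in\mathbb R^n$,*

$$\Pr\Big(\|\langle p,a\rangle\,g(w)-pV\|\le\epsilon\|p\|\|V\|_F\Big)\ge1-\delta.$$

*Proof idea.* We approximate $pV$ by the mean of a random complex exponential in $O(1/\epsilon)$ logits. Its exponents have real part $O(1/L)$, so about $L$ samples give failure probability $e^{-L}$. Each complex exponential is then replaced by about $L$ real ones. The rows (2) repeat these $L^2$ terms for each of about $L$ reference keys. Appendix B gives the proof.

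Fix $\epsilon$. Taking $\delta=1/\log n$ gives the original success criterion, probability $1-o(1)$ per row, with $k=(\log\log n)^{3+o(1)}$. Taking $\delta=n^{-2}$ covers all $n$ rows at once, with probability $1-1/n$ and $k=(\log n)^{3+o(1)}$.

**All queries at once.** The construction also handles queries that are chosen after $E$ and $F$.

**Corollary 1.** *Fix $\epsilon$, and let $n\ge2$ and $d\le n$. There is a data-independent distribution of $(E,F)$ with $k=(d\log n)^{3+o(1)}$ such that, for any $K\in\mathbb R^{n\times d}$ and any $V$, with probability at least $1-1/n$ the inequality in Theorem 2(a) holds for every $q\in\mathbb R^d$.*

## 5 The Projected Dimension is Nearly Optimal

The next theorem allows $E$ and $F$ to depend on the keys and values. Only the query is unknown. Every $w\in\mathbb R^n$ is a logit row when $d=n$ and $K$ is the identity.

**Theorem 3** (lower bound). *Let $\epsilon\le1/4$, let $L=\log(1/\delta)$ exceed a sufficiently large absolute constant, and let $n\ge e^{L/\log L}$ be even. Take the balanced values. Suppose that a random pair $(E,F)$ satisfies (1) with probability at least $1-\delta$ for each $w\in\mathbb R^n$. Then*

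$$k\ge L^3/(3\log L)^{18}.$$

*If $\epsilon\ge L^{-1/4}$, then also $k\ge e^{c/\epsilon}$.*

*Proof idea.* Sending some logits to $-\infty$ leaves sparse rows of $E$, with each key used by $O(k/L)$ rows up to logarithmic factors. Raising a few other logits makes the denominator nearly constant. If $k$ is much smaller than $L^3$, the numerator is then too smooth to follow the true output. Appendix C gives the proof.

For fixed $\epsilon\le1/4$, equal-norm values and $\delta=n^{-2}$, the optimal projected dimension is thus $(\log n)^{3+o(1)}$. In particular, the Johnson–Lindenstrauss rate $\log(1/\delta)/\epsilon^2$ is unattainable even for values $\pm1$.

## 6 Conclusion

For equal-norm values and fixed accuracy, linear self-attention needs no bound on queries or keys. Its optimal dimension is cubic in $\log(1/\delta)$, up to powers of $\log\log(1/\delta)$. For arbitrary values, the same dimension suffices up to one positive scalar per row. The head does not compute this scalar, and Theorem 1(a) shows that the correction cannot be omitted.

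The construction assumes exact arithmetic and uses very large entries. We make no claim about its practical speed or about trained projections.

## Broader Impact

This work is theoretical. It identifies conditions under which a worst-case guarantee for projected attention can be relied on. We expect no direct societal risk from it.

## References

- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 2017.
- P. Borwein, T. Erdélyi. A sharp Bernstein-type inequality for exponential sums. *J. Reine Angew. Math.*, 1996.
- J. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026a.
- J. Chen et al. Attention under bounded key–query similarity: space complexity and transformer anisotropy. arXiv:2610.35020, 2026b.
- K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.
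- O. Cohen. Query-oblivious coresets for softmax attention: improved bounds and efficient constructions. arXiv:2609.06327, 2026.
- H.-D. Dau. *Sequential Bayesian Computation*. PhD thesis, 2022.
- G. Deligiannidis, P. Jacob, E. M. Khribch, G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024.
- M. Furst, J. Saxe, M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory*, 1984.
- A. Kalai, A. Moitra, G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC*, 2010.
- E. Kochetkova et al. Streaming attention approximation via discrepancy theory. *NeurIPS*, 2025.
- E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- D. Newman. Derivative bounds for Müntz polynomials. *J. Approx. Theory*, 1976.
- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
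- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- T. Schröder, L. Mackey. WildCat: near-linear attention in theory and practice. arXiv:2602.10056, 2026.
- M. Serret et al. Attention mechanisms through the lens of numerical methods. arXiv:2604.01757, 2026.
- A. Vaswani et al. Attention is all you need. *NIPS*, 2017.
- S. Wang, B. Li, M. Khabsa, H. Fang, H. Ma. Linformer: self-attention with linear complexity. arXiv:2006.04768, 2020.
- A. Zandieh, I. Han, V. Mirrokni, A. Karbasi. SubGen: token generation in sublinear time and memory. Preprint, 2024.

## A Proof of Theorem 1

**Part (a).** We use a result of Kalai et al. (2010): a nontrivial linear combination of $k$ univariate Gaussian densities with distinct variances has at most $2k-2$ real zeros.

Let $V_{11}=1$ be the only nonzero entry of $V$. Query $i$ is $\sqrt3\,T(i^2,i,1)$. The first key is $0$. Key $j$ is $(-1,2j,\frac12-j^2)$ for even $j$, and $(0,0,-1)$ for odd $j\ge3$. The corresponding logits in row $i$ are

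$$0,\qquad T\big(\tfrac12-(i-j)^2\big),\qquad -T.$$

As $T\to\infty$, $p_1$ tends to $1$ on odd rows and to $0$ on even rows. Fix a large $T$. Since $\|p\|\le1$, inequality (1) forces the first coordinate of $g$ above $1/2$ on odd rows and below $1/2$ on even rows.

By averaging, some realization of $(E,F)$ satisfies (1) on both rows of at least $(1-2\delta)(n-1)$ consecutive pairs. In row $i$, the sign of $g_1-\frac12$ is the sign at $t=i$ of

$$\sum_{a=1}^k\big(F_{a1}-\tfrac12\big)e^{\pi_a(t)},$$

where each $\pi_a$ is a polynomial of degree at most two. Multiply by $e^{-\gamma t^2}$ for a large $\gamma$, and perturb the leading coefficients slightly to make them distinct. This preserves all strict signs at $1,\dots,n$. The cited bound gives $2k-2\ge(1-2\delta)(n-1)$.

**Part (b).** Put $e^R=\sqrt n/2$. For each $j\le n$, $x\in\{-5,5\}$ and $y\in\{0,R\}$, take the row with logit $y$ at $j$, logit $x$ on the half not containing $j$, and $0$ elsewhere.

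On these rows $n\|p\|^2\le3$, so the permitted error is below $0.44$. The true output is $\pm\tanh(x/2)+o(1)$, with the sign determined by $j$. Hence the estimates have absolute value at most $2$, and for large $n$ those for $x=5$ and $x=-5$ differ by at least $1$.

Suppose $|U|=o(\sqrt n)$ along a sequence of $n$. Choose $j\in U$ with the largest $\omega_j$, and rescale so that $\omega_j=1$. For $y=0$, the denominator $D_x$ is at most $e^5|U|$, and the numerator satisfies $|N_x|\le2D_x$. For $y=R$, the estimate is

$$\frac{N_x+c_j(e^R-1)}{D_x+e^R-1}=\frac{c_j+o(1)}{1+o(1)}.$$

Thus $c_j$ is bounded, and the two estimates differ by $o(1)$. This is a contradiction. ∎

## B Proof of Theorem 2

We prove one statement that contains both parts.

**Proposition 1.** *Let $1\le a_j\le e^L$ for all $j$. There is a distribution of $(E,F)$, depending only on $a,\epsilon,L$ and with $k$ bounded as in Theorem 2, with the following property. For every $w$ and every $V$ with $\|v_j\|\le a_j$, with probability at least $1-e^{-L}$,*

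$$\|\langle p,a\rangle g(w)-pV\|\le\epsilon\|p\|\|a\|.$$

Part (a) follows from $a=(1,\dots,1)$ and linearity in $V$. In part (b), $\|a\|=\sqrt2\|V\|_F$ and $\max a_j/\min a_j\le\sqrt{n+1}\le e^L$. So it follows by rescaling $a$, $V$ and $F$, and using $\epsilon/\sqrt2$.

**Notation.** All rows of $E$ will have the same sum, so we may add a constant to $w$. Draw an index $J$ with probability $a_J^2/\|a\|^2$, and put $t=w_J-\log a_J$ and $y=v_J/a_J$. Choose the constant so that $\mathbb Ee^t=1$. Then

$$f:=\mathbb E[ye^t]=\frac{pV}{\langle p,a\rangle},\qquad M:=\mathbb Ee^{2t}=\frac{\|p\|^2\|a\|^2}{\langle p,a\rangle^2}\ge1,$$

and $\|y\|,\|f\|\le1$. It suffices to show $\|g-f\|=O(\eta\sqrt M)$, where $\eta=c\epsilon$ for a small $c$. Put

$$\ell=\lceil1/\eta\rceil,\qquad r=2\ell-1,\qquad\alpha=\eta^3/L.$$

### Step 1: Removing the division

For $u=\sin^2\vartheta$, the function $\chi(u)=\sin^2(\ell\vartheta)/\sin^2\vartheta$ equals $(1-T_\ell(1-2u))/(2u)$, where $T_\ell$ is the Chebyshev polynomial. It satisfies $0\le\chi\le\min(\ell^2,1/u)$ on $[0,1]$, and $\chi\ge4\ell^2/\pi^2$ on $[0,\ell^{-2}]$. Hence the Jackson kernel $\psi=\chi^2/\int_0^1\chi^2$ is a probability density on $[0,1]$ with

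$$\psi(u)=\sum_{l=1}^rc_lu^{l-1},\qquad\sum_l|c_l|\le C^r,\qquad\psi\le C\ell^2,\qquad\int_0^1\sqrt u\,\psi(u)\,du\le\frac C\ell.\tag{3}$$

Let $\phi(x)=1-\exp(-e^x)$. For real $s$, define

$$u(s)=\mathbb E\phi(t-s),\qquad f_s=\frac{\mathbb E[y\phi'(t-s)]}{\mathbb E\phi'(t-s)},\qquad\xi(s)=\mathbb E[e^t\phi(t-s)].$$

The function $u$ decreases strictly from $1$ to $0$. By Cauchy–Schwarz and $\phi^2\le\phi$, we have $\xi\le\sqrt{Mu}$.

Since $\phi'(x)=e^x(1-\phi(x))$, we can write $f=(1-\xi)f_s+\mathbb E[ye^t\phi(t-s)]$. Also $\|f_s\|\le1$. Therefore $\|f_s-f\|\le2\xi$.

If $s\ge0$, then $u(s)\le e^{-s}$ gives $|e^{\alpha s}-1|\le u^{-\alpha}-1$. If $s<0$, then $1-\xi=\mathbb E[e^t\exp(-e^{t-s})]\le1/e$, so $|e^{\alpha s}-1|\le1\le2\xi$.

Now define

$$I=\int_{\mathbb R}e^{\alpha s}\,\mathbb E[y\phi'(t-s)]\,\psi(u(s))\,ds=\int_0^1e^{\alpha s(u)}f_{s(u)}\,\psi(u)\,du.$$

The preceding bounds and (3) give

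$$\|I-f\|\le\int_0^1\big(4\sqrt{Mu}+u^{-\alpha}-1\big)\psi(u)\,du=O(\eta\sqrt M).\tag{4}$$

### Step 2: A random complex exponential

Let $(t_j,y_j)$ be independent copies of $(t,y)$. Expanding $\psi$ gives

$$I=\sum_{l=1}^rc_l\,\mathbb E\Big[y_1\int e^{\alpha s}\phi'(t_1-s)\prod_{j=2}^l\phi(t_j-s)\,ds\Big].$$

For $0<\operatorname{Re}z<1$,

$$\int\phi'(x)e^{-zx}dx=\Gamma(1-z),\qquad\int\phi(x)e^{-zx}dx=\Gamma(1-z)/z.$$

Apply Fourier inversion to each factor $\phi$ on the line $z_j=\alpha/l+i\omega_j$, and then integrate over $s$. All integrals converge absolutely. With $z_1=\alpha-\sum_{j\ge2}z_j$, the inner integral becomes

$$\int_{\mathbb R^{l-1}}e^{\sum_{j\le l}z_jt_j}\;\Gamma(1-z_1)\prod_{j=2}^l\frac{\Gamma(1-z_j)}{2\pi z_j}\,d\omega_j.$$

Thus $I$ is the integral of $\mathbb E[y_1e^{\sum z_jt_j}]$ against a complex measure on pairs $(l,z)$. This measure does not depend on $w$ or $V$. The integrand has norm at most $1$, because $\operatorname{Re}z_j=\alpha/l$ for every $j$, and $\mathbb Ee^{\beta t}\le1$ for $0\le\beta\le1$.

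Stirling's formula gives $|\Gamma(1-z)|\le Ce^{-|\operatorname{Im}z|}$ for $0<\operatorname{Re}z\le1/2$. Each factor with $j\ge2$ therefore has absolute integral $O(\log(r/\alpha))$. So the total variation of the measure is at most

$$\Lambda=\big(C\log(L/\eta)\big)^r.$$

For $W\ge1$, the part where some $|\omega_j|>W$ has variation at most $\Lambda e^{-W}$. Discard this part, with $W=\log(\Lambda/\eta)$.

Sample $(l,z)$ from the normalized variation of the remainder. We obtain a coefficient $\kappa$ with $|\kappa|\le\Lambda$ and a random vector

$$Y=\operatorname{Re}\big(\kappa e^{\sum_jz_jt_j}\big)\,y_1,\qquad\|\mathbb EY-I\|\le\eta.\tag{5}$$

Its exponents satisfy

$$\sum_jz_j=\alpha,\qquad\alpha/r\le\operatorname{Re}z_j\le\alpha,\qquad|z_j|\le rW.\tag{6}$$

### Step 3: Concentration

Since $L\alpha\le1$, we have $\mathbb E\|Y\|^L\le\Lambda^L$. Let $\bar Y$ be the mean of $m=\lceil(2e^2\Lambda/\eta)^2L\rceil$ independent copies of $Y$. Each copy draws $r$ indices and uses the first $l$. Symmetrization and the Khintchine–Kahane inequality in Hilbert space give

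$$\big(\mathbb E\|\bar Y-\mathbb EY\|^L\big)^{1/L}\le2\Lambda\sqrt{L/m}.$$

So $\|\bar Y-\mathbb EY\|\le\eta$, except with probability $e^{-2L}$.

Let $w_*$ be the largest logit among the $mr$ sampled indices, and put $G=e^{-\alpha w_*}\bar Y$. By (6), $G$ is a mean of $m$ terms

$$\operatorname{Re}\big(\kappa e^{-\sum_jz_jx_j}\big)\,y_1,\qquad x_j=w_*-t_j\ge0.\tag{7}$$

In particular, $\|G\|\le\Lambda$ always. If $\sqrt M\ge\Lambda/\eta$, this already gives $\|G-f\|\le2\eta\sqrt M$.

Suppose instead that $\sqrt M<\Lambda/\eta$.

- By Paley–Zygmund, $\Pr(e^t\ge\frac12)\ge1/(4M)$. Hence $w_*\ge-1$, except with probability $e^{-m/(4M)}\le e^{-2L}$.
- By Markov's inequality, all sampled $t$ are at most $2L+\log(mr)$, except with probability $e^{-2L}$. In that case $w_*\le3L+\log(mr)$.

Since $\log(mr)=O(L/\eta^2)$, these two events give $e^{-\alpha w_*}=1+O(\eta)$. Combining with (4) and (5), in both cases

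$$\Pr\big(\|G-f\|>C\eta\sqrt M\big)\le3e^{-2L}\le e^{-L}.\tag{8}$$

### Step 4: Real exponents

**Lemma 1.** *Let $0<\sigma,\tau<1$, and let $z\in\mathbb C^l$ satisfy $\operatorname{Re}z_j\ge\sigma|z_j|$ for all $j$. Put $D=\lceil\sigma^{-1}\log(4/(\sigma\tau))\rceil$. There are vectors $b_1,\dots,b_D\in[0,\infty)^l$ and complex numbers $\gamma_h$ such that*

$$\Big|e^{-\sum_jz_jx_j}-\sum_{h=1}^D\gamma_he^{-\langle b_h,x\rangle}\Big|\le\tau\qquad\text{for all }x\in[0,\infty)^l.$$

*Proof.* Let $\vartheta=\arccos\sigma$. Write $z=e^{i\vartheta}b'+e^{-i\vartheta}b''$ with $b',b''\ge0$. For $x\ge0$, the function

$$\Phi_x(\zeta)=\exp\Big(-\frac{1+\zeta}{1-\zeta}\langle b',x\rangle-\frac{1-\zeta}{1+\zeta}\langle b'',x\rangle\Big)$$

is analytic and bounded by $1$ in the unit disc. The target is $\Phi_x(\zeta_0)$, where $\zeta_0=i\tan(\vartheta/2)$ and $|\zeta_0|^2=(1-\sigma)/(1+\sigma)\le e^{-2\sigma}$.

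The Taylor polynomial of degree $D-1$ at $0$ has error at most $2e^{-\sigma D}/\sigma\le\tau/2$ at $\zeta_0$. The Lagrange interpolant at $D$ distinct real nodes tends to this polynomial as the nodes tend to $0$. By Hermite's contour formula, the convergence is uniform over analytic functions bounded by $1$.

At a real node, $\Phi_x$ equals $e^{-\langle b,x\rangle}$ for some $b\ge0$ independent of $x$. So the interpolant at nodes close enough to $0$, evaluated at $\zeta_0$, has the required form. ∎

Apply Lemma 1 to each term of (7), with $\sigma=\alpha/(r^2W)$ and $\tau=\eta/\Lambda$. Absorb the factors involving $a$ into the coefficients. We obtain

$$\tilde G=\sum_{b\in\mathcal B}e^{\langle b,\,w-w_*\mathbf 1\rangle}F_bV,\qquad\|\tilde G-G\|\le\eta.$$

Here $\mathcal B$ is a list of $mD$ nonnegative vectors supported on the sample, and each $F_b$ is a real multiple of a coordinate row vector. Neither depends on $w$ or $V$.

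### Step 5: One softmax

Append to the list $N=\lceil mD/\eta\rceil$ copies of $b=0$ with $F_b=0$. For each of the $mr$ sampled indices $j$ and each entry $b$ of the extended list, give $E$ the row (2) and give $F$ the row $NF_b$.

Let $S(\tau)=\sum_je^{\tau(w_j-w_*)}\ge1$, where the sum is over the sample. The rows belonging to $b$ have total unnormalized weight

$$e^{Tw_*}\,e^{\langle b,\,w-w_*\mathbf 1\rangle}\,S(T-\|b\|_1).$$

For $T>\|b\|_1$, Hölder's inequality gives $1\le S(T-\|b\|_1)/S(T)\le(mr)^{\|b\|_1/T}$. Hence, as $T\to\infty$,

$$g(w)\longrightarrow\frac{N}{N+\sum_{b\in\mathcal B}e^{\langle b,\,w-w_*\mathbf 1\rangle}}\;\tilde G,$$

uniformly in $w$ and in admissible $V$. The fraction lies in $[1-\eta,1]$. Choose $T$ so that $g$ is within $\eta$ of this limit. Then, for every $w$,

$$\|g-f\|\le\|G-f\|+3\eta.\tag{9}$$

Together with (8), this proves the error bound.

Finally, $k=mr(mD+N)$. Since $\Lambda\ge\max(2^{1/\eta},\log L)$, both $m$ and $D$ are at most $L\Lambda^{O(1)}$. Thus $k\le L^3\Lambda^{O(1)}\le L^3(\log(L/\epsilon))^{C/\epsilon}$. ∎

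### Proof of Corollary 1

Take $a=(1,\dots,1)$ and $\|v_j\|\le1$. Let $1/\tau=\lceil nL\rceil^{C'}$, where the integer $C'$ is large in terms of $\epsilon$. Call two queries equivalent if they agree on all comparisons $w_i-w_j\ge h\tau$ with integer $|h|\le\tau^{-2}$. These comparisons define halfspaces in $\mathbb R^d$, so there are at most $(3n^2\tau^{-2}+1)^d$ classes.

Within a class, each gap between a logit and the sampled or global maximum either varies by at most $\tau$ or stays at least $1/\tau$. By (6) and (7), $G$ varies by at most $\Lambda(r^2W\tau+2e^{-\alpha/(r\tau)})$. Likewise, $p$ varies by $O(\tau+ne^{-1/\tau})$ in $\ell_1$. Hence $G$, $f$ and $\sqrt M=\sqrt n\|p\|$ each vary by at most $\eta$.

Apply (8) to one representative of each class. For $L=C_\epsilon d\log n$ with $C_\epsilon$ large, the union bound gives failure probability at most $1/n$. Inequality (9) then covers every query. ∎

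## C Proof of Theorem 3

Notation in this appendix is independent of Appendix B. We write $\Delta H(t)=H(t+1)-H(t)$.

**Lemma 2.** *Let $R>0$ and $2/R\le\theta\le1/4$. Let $X\ge k$ satisfy $k\log(2t+1)\le t/(2R)$ for all $t>X$. Suppose that $H(t)=\sum_ac_ae^{-b_at}$ has at most $k$ terms, that all $b_a\ge0$, and that*

$$|H(t)|\le1\ \text{ for integers }0\le t\le X,\qquad\sum_a\min(1,b_a+1/R)\le\theta^2R/8.$$

*Then, for all integers $r\ge1$ and $t\in[R/2,2R]$,*

$$|\Delta^rH(t)|\le CR\big((4\theta)^r+3^re^{-\theta R/8}\big).$$

*Proof.* Interpolate $\mu\mapsto\mu^t$ in Newton form at the distinct nodes $e^{-b_a}\in(0,1]$. The $j$-th divided difference has absolute value at most $\binom tj$. The coefficients of the $j$-th Newton polynomial have absolute sum at most $2^j$. This expresses $H(t)$ through $H(0),\dots,H(k-1)$ and gives $|H(t)|\le(2t+1)^k$. Therefore $|H(t)|\le e^{t/(2R)}$ for all integers $t\ge0$.

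Put $\nu_a=e^{-b_a-1/R}$ and

$$\Phi(z)=\sum_a\frac{c_a}{z-\nu_a},\qquad\Psi(z)=\prod_a\frac{z-\nu_a}{1-\nu_az}.$$

On the unit circle, $\Phi(z)=\sum_{t\ge0}H(t)e^{-t/R}z^{-t-1}$, so $|\Phi|\le3R$. Also $|\Psi|=1$ there. By the maximum principle, $|\Phi\Psi|\le3R$ on the disc.

Let $\gamma$ be the boundary of the convex set $\{|z|\le1,\ \operatorname{dist}(z,[0,1])\le\theta\}$. Its length is at most $2\pi$. The residue theorem gives

$$\Delta^rH(t)=\frac1{2\pi i}\oint_\gamma\Phi(z)\,(e^{1/R}z)^t\,(e^{1/R}z-1)^r\,dz.$$

On $\gamma$, either $|z|=1$ or all $|z-\nu_a|\ge\theta$. Since $1-\nu_a^2\le2\min(1,b_a+1/R)$,

$$|\Psi(z)|^{-2}=\prod_a\Big(1+\frac{(1-|z|^2)(1-\nu_a^2)}{|z-\nu_a|^2}\Big)\le e^{R(1-|z|^2)/4}.$$

As $t\ge R/2$, it follows that $|\Phi(z)z^t|\le3Re^{-R(1-|z|^2)/8}$ on $\gamma$.

Each point of $\gamma$ has $|z-1|\le3\theta$ or $|z|\le1-\theta$. In the first case, $|e^{1/R}z-1|\le4\theta$. In the second, $|e^{1/R}z-1|\le3$ and $1-|z|^2\ge\theta$. The bound follows. ∎

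### Step 1: A random restriction

Asymptotics refer to $L\to\infty$. Steps 1–4 use a parameter $\lambda$ with $k\le e^\lambda$ and $2\log L\le\lambda\le L^{1/4}$. Put

$$s=\lceil4\lambda\rceil,\qquad X=\lceil e^{3\lambda}\rceil,\qquad R=\lfloor L/\lambda^2\rfloor.$$

Write $f=pV$ and $M=n\|p\|^2$, so that (1) reads $|g-f|\le\epsilon\sqrt M$. Fix a partition of the coordinates into at most $2e^{3R}$ *cells*, each of size at most $ne^{-3R}$.

To *delete* coordinate $j$ is to let $w_j\to-\infty$. In the limit, the softmax keeps exactly those currently surviving rows $a$ that minimize $E_{aj}$. By Fatou's lemma, the probability guarantee persists after any fixed sequence of deletions that leaves some coordinate.

Independently of $(E,F)$, select each coordinate with probability $1/2$, and delete the selected ones in increasing order. Give each remaining coordinate an independent uniform colour from $\{1,\dots,X\}$. Call a coordinate *active* if the surviving rows are not all equal there. With probability $1-o(1)$, the following hold.

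1. **Any two surviving rows differ in at most $s$ coordinates.** Survivors agree on all deleted coordinates, so this fails with probability at most $k^22^{-s}$.
2. **Active coordinates have distinct colours.** There are at most $ks$ of them, and $(ks)^2/X=o(1)$.
3. **Every colour has $(1+o(1))n/(4X)$ coordinates in each of $A$ and $B$.** This follows from Chernoff's bound.

### Step 2: Test rows

Each test starts from this restriction and deletes an ordered list of at most $R$ colours. It then does one of the following.

- **(T1)** Choose at most $2s$ further colours. Delete each of them or give it an integer logit in $[-X,R]$. All other logits are $0$.
- **(T2)** Choose at most $R$ *frozen* colours and an integer $|x|\le R$. Give logit $x$ to the unfrozen coordinates of $A$, and $0$ to all others.
- **(T3)** This test is used only when $L^{-1/4}\le\epsilon\le1/100$. Fix a partition of the colours into $m=\lfloor(10\epsilon)^{-2}\rfloor$ groups whose sizes differ by at most one. Choose $y\in\{0,1\}^m$. Give logit $0$ to the $B$-coordinates of group 1 and to the $A$-coordinates of each group $i$ with $y_i=1$. All other logits are $-\log L$.

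In (T2) and (T3), we finally overwrite the logits by $R$ on at most $2s$ sets, each the intersection of a colour with a cell.

There are $\exp(O(\lambda R+\lambda^2+\sqrt L))=e^{o(L)}$ tests, and the family does not depend on $(E,F)$. By a union bound, we can fix a restriction and a pair $(E,F)$ for which properties 1–3 hold and all tests satisfy (1).

In (T1), a whole colour attains the largest logit. Thus $M\le3X$ and $|g|\le X$.

In (T2) and (T3), the overwritten coordinates contribute at most $2sne^{-R}=o(n/\sqrt L)$ to each of $\sum e^{w_j}$ and $\sum e^{2w_j}$. The deleted and frozen colours contain $o(n/\sqrt L)$ coordinates. So $M\le4+o(1)$ in (T2), and $M\le(4+o(1))m$ in (T3). Computing $f$ gives, respectively,

$$|g-\tanh(x/2)|\le\tfrac12+o(1),\tag{10}$$

$$\Big|g-\frac{\|y\|_1-1}{\|y\|_1+1}\Big|\le\tfrac15+o(1).\tag{11}$$

### Step 3: Sparse rows and sparse columns

Suppose that deleting some coordinate would remove at least $2k/R$ surviving rows, or at least half of them. Delete its colour, and repeat. By property 2, this has the same effect on the rows as deleting that coordinate alone. The process stops after at most $R/2+\log_2k\le R$ steps. We use this list of colours in all tests below.

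From each remaining column, subtract its minimum over the surviving rows. This does not change $g$. The rows $E_a$ are now nonnegative. Every coordinate lies in the support of fewer than $2k/R$ rows, and of fewer than half the rows.

Every support has size at most $2s$. Indeed, at each coordinate of its support, a row differs from more than half of the survivors. By property 1, its mean Hamming distance to the survivors is at most $s$.

Write $g=N/D$, where

$$N(w)=\sum_ac_ae^{\langle E_a,w\rangle},\qquad D(w)=\sum_ae^{\langle E_a,w\rangle},\qquad c_a=(FV)_a.$$

Regard these as functions of the remaining active coordinates. They extend continuously to entries $-\infty$. Let $\alpha=\max_a\|E_a\|_1$, and let $N_S$ be the part of $N$ formed by the rows with support exactly $S$.

*Claim.* Let $0\le h\le R$. If every $w_j$ is $-\infty$ or an integer in $[-X,h]$, then

$$|N_S(w)|\le e^{C\lambda+\alpha h}.\tag{12}$$

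If $w$ has at most $2s$ nonzero entries, (T1) gives $|N(w)|\le Xke^{\alpha h}$. For general $w$, let $w^U$ agree with $w$ on $U$ and vanish elsewhere. Then

$$N(w)=\sum_{S'}\sum_{U\subseteq S'}(-1)^{|S'\setminus U|}N(w^U),$$

where $S'$ ranges over the sets contained in some row's support. To check this identity for a single row, expand $\prod_j(1+(e^{E_{aj}w_j}-1))$. The sum has at most $k16^s$ terms, so $|N(w)|\le e^{C\lambda+\alpha h}$.

Finally, setting all coordinates outside $U$ to $-\infty$ turns $N$ into $\sum_{S'\subseteq U}N_{S'}$. Inclusion–exclusion over the at most $4^s$ sets $U\subseteq S$ proves (12).

### Step 4: A nearly constant denominator

Let $S_*$ be the support of a row with $\|E_a\|_1=\alpha$. Let $w^\circ$ equal $R$ on $S_*$ and $0$ elsewhere. Then $D^\circ:=D(w^\circ)\ge e^{\alpha R}$.

Suppose that $w=R$ on $S_*$ and $|w_j|\le J$ elsewhere, where $J\lambda=o(R)$. We claim that

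$$D(w)=(1+o(1))D^\circ.\tag{13}$$

Let $\mu_a=\sum_{j\notin S_*}E_{aj}$. At $w^\circ$, row $a$ has weight at most $e^{(\alpha-\mu_a)R}$. Passing to $w$ changes the logarithm of this weight by at most $J\mu_a$.

If $\mu_a\le4\lambda/R$, the weight changes by a factor $1+o(1)$. Otherwise it is at most $e^{-2\lambda}D^\circ$ at both points, and all such rows together contribute at most $e^{-\lambda}D^\circ$. This proves (13).

### Step 5: The cubic bound

Take $\lambda=3\log L$, and suppose that $k\le L^3/\lambda^{18}$. Put

$$r=\lceil\lambda\rceil,\qquad J=r^3,\qquad\theta=r^{-4}.$$

If $\alpha\le\lambda^2/R$, call every support *kept*. Otherwise, call a support kept if it meets $S_*$.

Give row $a$ the cost $\min(1,\|E_a\|_1+1/R)$. The rows with kept supports have total cost $O(k\lambda^2/R)$. In the first case, each costs at most $(\lambda^2+1)/R$. In the second, there are at most $4sk/R$ of them.

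Call a kept support *heavy* if its rows have total cost above $\theta^2R/8$. The number of coordinates in heavy supports is

$$O\Big(\frac{sk\lambda^2}{\theta^2R^2}\Big)=O(L/\lambda^3)=o(R).$$

Freeze their colours. Let $w(x)$ equal $R$ on $S_*$, equal $x$ on the other unfrozen active coordinates of $A$, and equal $0$ elsewhere. By property 2, for integers $|x|\le J$ this agrees with a test (T2) on the active coordinates. Define

$$Z(x)=\frac1{D^\circ}\sum_{S\text{ kept}}N_S(w(x)).$$

If some $S$ is not kept, then $\alpha>\lambda^2/R$, and $N_S$ does not depend on the coordinates in $S_*$. For integers $|x|\le J$, inequality (12) with $h=J$ gives

$$|N_S(w(x))|/D^\circ\le e^{C\lambda-\alpha(R-J)}\le e^{C\lambda-\lambda^2/2}.$$

These supports contribute $o(1)$ in total. By (10) and (13),

$$|Z(x)|\le\tfrac32+o(1)\ \text{ for integers }|x|\le J,\qquad Z(5)-Z(-5)\ge0.9.\tag{14}$$

We now show that $Z$ is too smooth for (14). Heavy supports contribute constants. For any other kept support $S$, put

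$$H(t)=e^{-C\lambda-\alpha R}\,N_S(w(R-t)).$$

Its exponents satisfy $0\le b_a\le\|E_a\|_1$, and (12) bounds it by $1$ on $0,\dots,X$. Since $k\le L^3$, $R\le L$ and $X\ge L^9$, Lemma 2 applies. The second term in its conclusion is negligible, because $\theta R\gg r\log r$. Summing over $S$ gives

$$|\Delta^rZ(x)|\le e^{C\lambda}(4\theta)^r\qquad\text{for integers }-J\le x\le J-r.$$

Let $\Pi$ be the polynomial of degree less than $r$ that interpolates $Z$ at $-J,\dots,-J+r-1$. At every integer of $[-J,J]$, Newton's remainder formula gives

$$|Z-\Pi|\le\binom{2J}{r}e^{C\lambda}(4\theta)^r\le e^{C\lambda}(8/r)^r=o(1).$$

Let $\beta=\max_{[-J,J]}|\Pi'|$. Since $|\Pi|\le2$ at these integers, $|\Pi|\le2+\beta/2$ on the whole interval. Markov's polynomial inequality gives $\beta\le(r^2/J)(2+\beta/2)$, so $\beta=O(1/r)$. This contradicts (14) and proves the first bound.

### Step 6: The exponential bound

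For $\epsilon>1/100$, the claim follows from the first bound. It is also immediate if $\log k>L^{1/4}$. Otherwise take $\lambda=\log k$, which is at least $2\log L$ by the first bound.

Consider the tests (T3), with the active coordinates in $S_*$ overwritten by $R$. Each row of $E$ depends on at most $2s$ bits of $y$, so $N/D^\circ$ is a polynomial of degree at most $2s$ in $y$. By (13) with $J=\log L$, this polynomial also satisfies (11).

Average it over all $y$ of each Hamming weight. The result is a univariate polynomial $\Pi$ of degree at most $2s$, with $|\Pi|\le2$ on $\{0,\dots,m\}$ and $\Pi(1)-\Pi(0)\ge1/2$.

Let $\beta=\max_{[0,m]}|\Pi'|$, so that $\beta\ge1/2$. Markov's inequality gives $\beta\le(8s^2/m)(2+\beta/2)$, and hence $s\ge\sqrt m/6$. Since $s=\lceil4\log k\rceil$, we conclude that $\log k\ge c/\epsilon$. ∎
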